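# What Sequential Sampling Can Save in the Worst Case: Square-Root and Cube-Root Laws for Non-Instance-Averaging Utility Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential sampling saves examples on easy problem instances. We determine how much it can save on the hardest ones when the utility need not be an average over instances. Suppose that a sequential algorithm on a finite instance space errs with probability at most $\delta$ and uses at most $T$ examples in expectation under every distribution. Let $L=\log(1/\delta)$. For the $n$-best hypotheses problem, a fixed sample of size $O(T\sqrt L)$ gives the same accuracy with error probability $4\delta$, and this is optimal. For estimating a utility there is a threshold. If the fixed-sample estimator may be less accurate by a factor $\kappa<3$, some utilities still require the factor $\sqrt L$. At $\kappa=3$ the factor drops to $L^{1/3}$ for every utility, up to powers of $\log T$, and no larger $\kappa$ lowers the exponent further. The results concern sample size; the cube-root algorithm is not computationally efficient.

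## 1. Introduction

A sampling algorithm can fix its number of examples in advance, or it can let the data decide. Scheffer and Wrobel (2001) extended the second approach to all utility functions that have a confidence bound, including those that are not instance averages. Their algorithm stops early on favorable data, but its worst-case bound is no better than that of a fixed sample.

For classification accuracy this is unavoidable up to a constant factor. In this paper, we ask whether it is unavoidable for general utilities. It is not, and we determine the largest possible saving.

A sequential estimator with worst-case expected sample size $T$ can be truncated and repeated, which yields a fixed sample size of $O(TL)$. On finite instance spaces, we replace the factor $L$ by the following factors.

| Task of the fixed-sample algorithm | Always sufficient | Sometimes necessary |
|---|---|---|
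| Find the $n$ best hypotheses, same accuracy, error probability $4\delta$ | $O(L^{1/2})$ | $\Omega(L^{1/2})$ |
| Estimate to accuracy $\kappa\varepsilon$, $1\le\kappa<3$ | $O(L^{1/2})$ | $\Omega(L^{1/2})$ |
| Estimate to accuracy $\kappa\varepsilon$, $\kappa\ge3$ | $O(L^{1/3}\log^4T)$ | $\Omega(L^{1/3})$ |

The main result is the last row. The intuition is that a sequential algorithm gains by waiting for a rare, informative combination of examples. If it waits for a pair, then $KT$ examples lack one with probability about $e^{-K^2}$. If it waits for a triple, the probability is about $e^{-K^3}$. We show that a threefold loss of accuracy removes the advantage of pairs, whereas no constant loss removes that of triples.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithms and their guarantees. Section 5 gives instantiations and the lower bounds, and Section 6 concludes.

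## 2. Problem Setting and Prior Work

Sequential analysis goes back to Wald (1947). In machine learning it underlies Hoeffding races (Maron & Moore, 1994), Palo (Greiner, 1996), and the algorithm of Scheffer and Wrobel (2001). Recent work characterizes the number of examples needed on individual instances (Narayanan et al., 2024; Degenne & Serré, 2026).

The worst case has been studied in particular models. For a normal mean with known variance, fixed-size procedures are minimax (Stein & Wald, 1947; Wolfowitz, 1950). Fawzi et al. (2022) compare sequential and batch algorithms for identity and closeness testing. For arbitrary utilities, we know of no earlier conversion that improves on truncation and repetition.

Our proofs adapt several known techniques:

- Conditioning on some variables to decorrelate the others is due to Montanari (2008) and Raghavendra and Tan (2012).
- Lemma 3 uses the couplings of Marton (1996) and is related to reverse hypercontractivity (Mossel et al., 2013).
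- We use the minimal fragments of Park and Pham (2024) and the deletion method (Janson & Ruciński, 2004).
- The last step of Lemma 5 is a variant of the inequality of Janson (1990).
- Theorem 4 uses the verifiable secret sharing scheme of Cramer et al. (2000).

## 3. Generalized Problem Setting

The instance space $X$ is finite; no bound depends on its size. Examples are drawn independently from an unknown distribution $D$ on $X$. Throughout, $0<\delta\le10^{-3}$ and $L=\log(1/\delta)$. Logarithms are natural, and $c,C$ denote absolute positive constants whose values may change.

**Definition 1 (Cost).** A sequential algorithm draws examples until it decides to halt. It has *cost* $T\ge2$ if its expected number of examples is at most $T$ for every $D$. A *fixed-sample* algorithm draws a number of examples that is set in advance. Both may be randomized.

**Definition 2 (Tasks).** Given utilities $f(h,D)$ for $h\in H$, a solution of the *$n$-best hypotheses problem* with accuracy $\varepsilon$ is a set $G\subseteq H$ of size $n$ such that $f(h',D)\le f(h,D)+\varepsilon$ whenever $h\in G$ and $h'\notin G$. An *$(\varepsilon,\delta)$-estimator* of a single utility $f(D)$ returns, for every $D$, a number within $\varepsilon$ of $f(D)$ with probability at least $1-\delta$.

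A utility may be any real function of $D$. A fixed-sample estimator provides a utility confidence bound of the kind that Scheffer and Wrobel require.

## 4. Algorithm

Both conversions run the sequential algorithm on subsamples of length $t=\lceil20T\rceil$. By Markov's inequality, it halts within $t$ examples with probability at least $0.95$ under every distribution. For a sample $S\in X^M$ and an injection $\iota:[t]\to[M]$, let $S_\iota$ be the corresponding subsample.

The first conversion tries random subsamples until one run halts.

**Theorem 1.** *Suppose that a sequential algorithm of cost $T$ solves either task with error probability at most $\delta$. Then a fixed-sample algorithm solves it from $O(T\sqrt L)$ examples, with the same accuracy and error probability at most $4\delta$.*

For estimation, the median of three runs restores the error probability $\delta$.

The second conversion (Table 1) may also edit a subsample to make the algorithm halt. Let $A\subseteq X^t$ be the set of tuples on which the sequential estimator halts with probability at least $1/2$. For $y\in A$, let $\varphi(y)$ be a median of its output on $y$, given that it halts. For every distribution $R$ we then have

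$$R^t(A)\ge0.9,\qquad R^t\{y\in A:|\varphi(y)-f(R)|>\varepsilon\}\le4\delta. \tag{1}$$

> **Table 1. Estimation from repaired subsamples**
>
> Input: a sample $S\in X^M$ and an integer $s$.
>
> 1. A *repair* of a subsample is a member of $A$ obtained by overwriting at most $2s$ of its entries with entries of $S$. Repetitions are allowed.
> 2. Choose $\iota$ uniformly among the injections for which $S_\iota$ has a repair. If there is none, output 0.
> 3. Choose any repair $y$ of $S_\iota$ and output $\varphi(y)$.

**Theorem 2.** *If a utility has a sequential $(\varepsilon,\delta)$-estimator of cost $T$, then it has a fixed-sample $(3\varepsilon,\delta)$-estimator that uses $O(TL^{1/3}\log^4T)$ examples.*

### 4.1 The Square-Root Bound

**Lemma 1.** *Let $\mu$ be an exchangeable law of $(X_1,\dots,X_M)$ with $\mathrm{KL}(\mu\|D^M)\le\lambda$, where $4$ divides $M$. Let $m\le M/4$. There is $j<M/4$ with the following property. Condition on $X_{\le j}$, and let $R$ be the conditional law of $X_{j+1}$. The expected KL divergence of the next $m$ examples from $R^m$ is at most $4\lambda m^2/M^2$. That of all remaining examples from $R^{M-j}$ is at most $\lambda$.*

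*Proof.* Put $a_j=\mathbb E\,\mathrm{KL}(\mu(X_{j+1}\mid X_{\le j})\,\|\,D)$. Exchangeability and convexity make $a_j$ nondecreasing. The chain rule gives $\sum_j a_j\le\lambda$, so $a_{M/2}\le2\lambda/M$.

Every remaining example has conditional marginal $R$. The two divergences therefore equal $\sum_{0\le i<m}(a_{j+i}-a_j)$ and $\sum_{i\ge j}(a_i-a_j)$. The second is at most $\lambda$. By telescoping, the average of the first over $0\le j<M/4$ is at most $(4/M)(m^2/2)a_{M/2}$. ∎

*Proof of Theorem 1.* Let $U(S)$ be the probability of halting on a uniformly random subsample of $S$. Let $\mu$ be $D^M$ conditioned on $U(S)<1/2$, and let this event have probability $e^{-\lambda}$.

Under $\mu$, the algorithm halts on any given $t$ positions with probability below $1/2$. Under each $R^t$ it halts with probability at least $0.95$. Lemma 1 and Pinsker's inequality give $4\lambda t^2/M^2\ge2(0.45)^2$. Hence $\lambda\ge L$ once $M\ge4t\sqrt L$.

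Try up to $\lceil\log_2(1/\delta)\rceil$ random subsamples and return the first answer. If $U(S)\ge1/2$, all runs fail to halt with probability at most $\delta$, and the first answer is wrong with at most twice the probability that a single run gives a wrong answer. The latter probability has expectation at most $\delta$. The total error probability is at most $4\delta$. ∎

### 4.2 The Cube-Root Bound

We first show that editing a few entries costs only a factor of three in accuracy.

**Lemma 2.** *Assume (1), $k\le t/2$ and $4\delta e^{2k}<0.8$. Let $Y$ have arbitrary fixed values in $k$ fixed positions and independent examples from $D$ elsewhere. Then*
$$\Pr[Y\in A,\ |\varphi(Y)-f(D)|>3\varepsilon]\le4\delta(e^2t)^k.$$

*Proof.* Let $R$ be $(1-k/t)D$ plus mass $1/t$ on each of the $k$ fixed values. Then $R^t\ge e^{-2k}D^t$. The members of $A$ that are $\varepsilon$-accurate for $D$ thus have $R^t$-probability at least $0.8e^{-2k}>4\delta$. One of them is also accurate for $R$, so $|f(R)-f(D)|\le2\varepsilon$. The law of $Y$ is at most $(e^2t)^kR^t$, and (1) applies to $R$. ∎

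The main work is to show that repairs exist.

**Proposition 1.** *Suppose that $R^t(A)\ge0.9$ for every $R$. Let $K$ be an integer with $K\ge K_0$ and $K^3\le t/100$, and put $s=\lceil C_0K^3\log^2t\rceil$, where $K_0,C_0$ are suitable absolute constants. There is $M=O(tK(\log s+\log^2K))$ such that, for every $D$, with probability at least $1-e^{-K^3/4}$ a fraction at least $e^{-s}/4$ of the subsamples of $S\sim D^M$ have a repair.*

*Proof of Theorem 2 from Proposition 1.* First suppose that $t<L$, so that $4\delta2^t<0.8$. For any $D,D'$, the argument of Lemma 2 with $R=(D+D')/2$ gives $|f(D)-f(D')|\le4\varepsilon$. A constant estimate then suffices.

Now let $t\ge L$, and put $K=\lfloor cL^{1/3}/\log t\rfloor$ for a small $c$. If $K<K_0$, then $\sqrt L=O(L^{1/3}\sqrt{\log t})$ and Theorem 1 suffices. Otherwise run Table 1 with the parameters of Proposition 1.

Fix $\iota$. There are at most $(tM+1)^{2s}$ ways to choose the overwritten positions and the indices of their sources in $S$. For each choice, conditioning on the sources fixes at most $4s$ positions and leaves the others independent. Since $s\log t=O(c^3L)$, Lemma 2 applies. The probability that Table 1 errs by more than $3\varepsilon$ is therefore at most

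$$e^{-K^3/4}+4e^{s}(tM+1)^{2s}\cdot4\delta(e^2t)^{4s}\le e^{-K^3/4}+\sqrt\delta\le2e^{-K^3/4}.$$

The median of $O(L/K^3)=O(\log^3t)$ independent runs has error probability at most $\delta$. As $K,s\le t$, each run uses $O(tL^{1/3}\log t)$ examples. ∎

### 4.3 Three Lemmas

The first lemma says that most entries of a typical member of $A$ can be replaced by fresh examples. A *hybrid* of two tuples $Z^1,Z^2$ takes each entry from one of them according to an independent fair coin.

**Lemma 3 (Short witnesses).** *Let $A'\subseteq X^k$, where $k\le t$ and $t\ge4$. Let $Y,Z^1,Z^2\sim R^k$ be independent, let $b\ge1$, and let $s\ge Cb\log t$ be an integer. Except with probability $2e^{-b}$, if $Y\in A'$ then there is a set $I$ of at most $s$ positions such that a random hybrid, overwritten by $Y$ on $I$, lies in $A'$ with probability at least $e^{-s}$.*

*Proof.* Let $\pi_0$ be the law on $[3]^2$ with diagonal entries $1/(3t)$ and other entries $(1-1/t)/6$. Let $u$ be uniform on $[3]$. We claim that any laws $\tau,\tau'$ on $[3]$ have a coupling $\pi$ with

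$$\mathrm{KL}(\pi\|\pi_0)\le C\log t\,\big(\mathrm{KL}(\tau\|u)+\mathrm{KL}(\tau'\|u)\big). \tag{2}$$

Put $\alpha=\tau-u$, $\beta=\tau'-u$ and $r=\max(\|\alpha\|_\infty,\|\beta\|_\infty)$. The sum of divergences in (2) is at least $2r^2$. If $r>1/24$, use the product coupling, whose divergence is at most $\log(3t)$. Otherwise add $(2\alpha_i+\beta_i+\alpha_j+2\beta_j)/3$ to each off-diagonal entry $(i,j)$ of $\pi_0$. This gives a coupling with $\chi^2$-divergence at most $288r^2$, proving (2). Coupling conditional laws one coordinate at a time extends (2) to laws on $[3]^k$, with $\pi_0^k$ and $u^k$ as references.

Now condition on the three values drawn in each position, but not on which of them belongs to $Y$. Then $Y$ is a uniform point $y\in[3]^k$, and $A'$ induces a set $\mathcal A\subseteq[3]^k$. If $\mathcal A$ has density below $e^{-b}$, we are done.

Otherwise, suppose that the set $\mathcal B$ of points $y$ without a suitable $I$ has density at least $e^{-b}$. Applying (2) to the uniform laws on $\mathcal B$ and $\mathcal A$ gives $\pi_0^k(\mathcal B\times\mathcal A)\ge e^{1-s}$. So some $y\in\mathcal B$ has $\pi_0^k(\mathcal A\mid y)\ge e^{1-s}$.

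Under this conditional law, the second point agrees with $y$ on a random set $I$ and is a hybrid elsewhere. Each position lies in $I$ independently with probability $1/t$, so $\Pr[|I|>s]\le1/s!\le e^{-s}$. Some $I$ with $|I|\le s$ therefore succeeds with probability at least $e^{-s}$. This contradicts $y\in\mathcal B$. ∎

The second lemma is where we use that the algorithm halts under *every* distribution. If a few repetitions are allowed, it cannot be waiting for a rare example or a rare pair. A tuple *avoids* a set $B$ and a graph $\Gamma$ if its entries lie outside $B$ and span no edge of $\Gamma$.

**Lemma 4 (Avoidance).** *Let $|V|=v\ge t^2$ and $1\le d\le t/100$. Let $A\subseteq V^t$ satisfy $R^t(A)\ge0.9$ for every $R$. Let $B\subseteq V$ have at most $dv/t$ elements, and let $\Gamma$ be a graph on $V$ with at most $dv^2/t^2$ edges. There are a random tuple $Y$ and an event $\mathcal E$ of probability at least $0.8$ such that:*

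1. *On $\mathcal E$, the tuple $Y$ lies in $A$, avoids $B$ and $\Gamma$, and has at least $t-1000d$ distinct entries.*
2. $\Pr[\mathcal E,\ Y\text{ contains }G]\le(3t/v)^{|G|}$ *for all $G\subseteq V$.*
3. $\Pr[\mathcal E,\ Y=y]\le e^{C_1d}v^{-k}$ *whenever $y$ has $k$ distinct entries. Here $C_1$ is an absolute constant.*

*Proof.* Let $g(x)$ be the degree of $x$ divided by $v$, and put $e(x)=g(x)+d/t^2$. The averages of $g$ and $e$ are at most $2d/t^2$ and $3d/t^2$. Order $V$ by increasing $e$, and let $N(x)$ be the set of later neighbors of $x$.

Mark each $x$ independently with probability $q(x)=1/(4ve(x))\le1/4$. Since $\sum_{z\in N(x)}q(z)\le1/4$, no member of $N(x)$ is marked with probability $\sigma(x)\ge3/4$. Keep $x$ if it is marked, lies outside $B$, and has no marked later neighbor. The kept points avoid $B$ and $\Gamma$.

Give a kept point the weight $\omega(x)=1/(vq(x)\sigma(x))\le6e(x)\le12$, and give the other points weight zero. Then $\mathbb E\,\omega(x)=1/v$ outside $B$, and $\sum_x\mathbb E\,\omega(x)^2\le18d/t^2$.

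Put $\theta(x,x')=\sum_{z\in N(x)\cap N(x')}q(z)\le1/4$. For every $G\subseteq V$,

$$v^{|G|}\,\mathbb E\prod_{x\in G}\omega(x)\le\frac{\prod_{z\in\bigcup_{x\in G}N(x)}(1-q(z))}{\prod_{x\in G}\sigma(x)}\le\min\Big\{(4/3)^{|G|},\ \exp\Big(2\sum_{\{x,x'\}\subseteq G}\theta(x,x')\Big)\Big\}. \tag{3}$$

Moreover, $v^{-2}\sum_{x\ne x'}\theta(x,x')\le\sum_zq(z)g(z)^2\le d/(2t^2)$. The total weight $\Omega$ therefore has mean at least $1-d/t$ and, by (3), variance at most $20d/t^2$. Except with probability $1/80$, we have $\Omega\ge1-41d/t\ge1/2$.

Draw $Y$ from $(\omega/\Omega)^t$, using any distribution if $\Omega=0$. It lies in $A$ with probability at least $0.9$. On the event $\Omega\ge1/2$, the expected number of equal pairs of entries is at most $36d$. By (3), the expected sum of $\theta$ over pairs of distinct values in $Y$ is at most $2d$ on this event.

Let $\mathcal E$ require that $Y\in A$, that $\Omega\ge1-41d/t$, and that these two quantities are at most $1000d$ and $100d$. Markov's inequality gives $\Pr[\mathcal E]\ge0.8$, and claim 1 holds. The first bound in (3) gives claim 2, since $t\cdot2\cdot4/(3v)\le3t/v$. The second bounds the probability in claim 3 by $(1-41d/t)^{-t}\,12^{1000d}e^{200d}v^{-k}$. ∎

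The third lemma produces the exponent three. For a random set $E$ with law $\nu$, write $\nu[G]=\Pr[G\subseteq E]$. Call $\nu$ *$p$-spread* if $\nu[G]\le p^{|G|}$ for all $G$. Let $V_w$ contain each point of $V$ independently with probability $w$.

**Lemma 5 (Cubic tail).** *Let $K\ge2$, $J=\lceil\log_2(4K^3)\rceil$ and $4J^2Kp\le1/2$. Let $\mathcal H$ be a family of subsets of $V$ of size at most $K$. Suppose that for every set $B$ with at most $2K^3/p$ points and every graph $\Gamma$ with at most $K^3/p^2$ edges, there is a $p$-spread law on the members of $\mathcal H$ that avoid both. Then $V_{4J^2Kp}$ contains a member of $\mathcal H$ with probability at least $1-e^{-K^3}$.*

*Proof.* We may assume $\emptyset\notin\mathcal H$. Put $\ell=K^3$ and $w=Kp$.

*Step 1: making points and pairs light.* Take any nonnegative weights $g$ on points and pairs with
$$\frac p{K^2}\sum_xg(x)+\frac{p^2}K\sum_{\{x,x'\}}g(x,x')=1.$$
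The points of weight above $1/(2K)$ and the pairs of weight above $1/K^2$ form an admissible $B$ and $\Gamma$. A member of $\mathcal H$ that avoids them has total weight at most 1.

The $p$-spread laws on $\mathcal H$ form a compact convex set. By the minimax theorem, one of them satisfies $\nu[\{x\}]\le p/K^2$ and $\nu[\{x,x'\}]\le p^2/K$ for all points and pairs. Spreadness covers the larger sets, and so

$$\rho(G):=\nu[G]/w^{|G|}\le1/\ell\quad\text{for all }G\ne\emptyset. \tag{4}$$

*Step 2: discarding bad sets.* For $F\ne\emptyset$, call $E\supseteq F$ *$F$-bad* if every $\Delta\subseteq E\setminus F$ with $|\Delta|\le J^2$ satisfies
$$\sum_{G\subseteq E\setminus(F\cup\Delta),\ 1\le|G|\le J}\rho(F\cup G)>4/\ell.$$
For such an $E$, choose disjoint sets $G_1,\dots,G_J\subseteq E\setminus F$ of these sizes one after another. The sum of $\prod_i\rho(F\cup G_i)$ over all choices exceeds $(4/\ell)^J$.

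By spreadness, the expectation of this sum on the event $F\subseteq E$ is at most
$$p^{|F|}\Big(\sum_{G\ne\emptyset,\ G\cap F=\emptyset}\rho(F\cup G)p^{|G|}\Big)^J\le p^{|F|}(2\rho(F))^J,$$
because $(1+1/K)^K-1\le2$. By (4), $E$ is $F$-bad with probability at most $2^{-J}\ell\,\nu[F]K^{-|F|}$. The sum of this over $F\neq\emptyset$ is at most $2^{1-J}\ell\le1/2$.

Let $E$ be bad for no $F$, and put $\xi=2J^2$. For $\emptyset\ne F\subseteq E$ define
$$Q(F)=\sum_{F\subseteq G\subseteq E,\ |G|\le J}\rho(G)\,\xi^{-|G\setminus F|}.$$
Take a set $\Delta$ which shows that $E$ is not $F$-bad. Separating the term $G=F$, the other terms that miss $\Delta$, and those that meet it gives
$$Q(F)\le\frac5\ell+\frac1\xi\sum_{x\in\Delta}Q(F\cup\{x\}).$$
Downward induction on $|F|$ yields $Q(F)\le10/\ell$. The sets $G\subseteq E$ with more than $J$ points satisfy $\sum_G\rho(G)\xi^{-|G|}\le3\xi^{-J}$.

Let $\nu'\le2\nu$ be $\nu$ conditioned on not being bad for any $F$. Since $\xi\ge50$, every $E$ in its support and every $x\in E$ satisfy

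$$\sum_{G:\ x\in G\subseteq E}\frac{\nu'[G]}{(\xi w)^{|G|}}\le2\Big(\frac{10}{\xi\ell}+3\xi^{-J}\Big)\le\frac1{2\ell}. \tag{5}$$

*Step 3: the tail bound.* Call a set *free* if it contains no member of the support of $\nu'$. For $u\in[\xi w,2\xi w]$, let $\zeta(u)=\Pr[V_u\text{ is free}]$, and let $\mu_u$ be the law of $V_u$ given that it is free. A point is *blocked* for a free set if adding it destroys freeness. Let $\beta(u)$ be the expected number of blocked points under $\mu_u$. Russo's formula gives $-(\log\zeta)'(u)=\beta(u)/(1-u)$.

For a free $W$, each $E$ in the support contains an inclusion-minimal set $G$ such that $W\cup G$ is not free. Hence
$$1\le\sum_W\mu_u(W)\sum_{G\text{ minimal for }W}\nu'[G].$$
Let $x$ be the first point of $G$, and put $W'=(W\cup G)\setminus\{x\}$. Then $W'$ is free, $x$ is blocked for it, and $\mu_u(W)\le u^{1-|G|}\mu_u(W')$.

By minimality, every support member inside $W'\cup\{x\}$ contains $G$. Fix one such member for each pair $(W',x)$. The pair and $G$ determine $W$, so (5) gives $1\le u\beta(u)/(2\ell)$. Integrating over $u$ yields $\log\zeta(2\xi w)\le-2\ell\log2\le-\ell$. ∎

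### 4.4 Proof of Proposition 1

Let $J$ be as in Lemma 5, and put
$$d=K^3,\qquad m=2t+2400t\lceil\log_2s\rceil,\qquad m'=96J^2Kt.$$
Let $Z\in X^m$ begin with two $t$-tuples $Z^1,Z^2$, and let $Z'\in X^{m'}$. Call $(Z,Z')$ *rich* if, with probability at least $e^{-s}$, a random hybrid of $Z^1,Z^2$ has a repair that uses entries of $(Z,Z')$. Call $Z$ *good for $R$* if $(Z,Z')$ is rich with probability at least $1-2e^{-K^3}$ over $Z'\sim R^{m'}$. We first show that, for every $R$,

$$R^m(Z\text{ is not good for }R)\le e^{-K/2}. \tag{6}$$

Failing to be good is an open condition on $R$, so it suffices to treat rational $R$. By splitting instances into copies, we may take $R$ uniform on an arbitrarily large set $V$ of size $v$. The hypothesis on $A$ is preserved.

Put $p=6t/v$. We will use that $k$ uniform examples can be coupled to contain $V_{k/(4v)}$, except with probability $e^{-k/6}$. To see this, take a Poisson number of examples with mean $k/2$.

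*Step 1: witnesses of size $s$.* Let $\mathcal H_0$ consist of the sets $F$ with $|F|\le s$ for which a random hybrid has, with probability at least $e^{-s}$, a repair using entries of $F,Z^1,Z^2$. Call $y\in A$ *exceptional* if it has $k(y)\ge t-1000d$ distinct entries and contains no member of $\mathcal H_0$.

Such tuples have at most $(t^2+1)^{1000d}$ patterns of repetition. For each pattern, apply Lemma 3 to the positions of first occurrences, with $A'$ the set of tuples whose expansion by the pattern lies in $A$. Expanding overwrites at most $1000d\le s$ further entries. Thus
$$\mathbb E\sum_{y\text{ exceptional}}v^{-k(y)}\le2(t^2+1)^{1000d}e^{-b}.$$
Choose $b=Cd\log t$, and then $C_0$ large enough for Lemma 3. Except with probability $e^{-K}$,

$$e^{C_1d}\sum_{y\text{ exceptional}}v^{-k(y)}\le0.1. \tag{7}$$

*Step 2: witnesses of size $K$.* Starting from $\mathcal H_0$, we repeatedly halve the size bound. Suppose that the current family has size bound $k>K$. Use $2400t$ new entries of $Z$ to obtain $W\sim V_{100p}$. Replace each member by an inclusion-minimal subset $G$ such that $W\cup G$ contains a member of the current family. If $|G|>k/2$, move $G$ to a separate family $\mathcal U$.

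Every member inside $W\cup G$ contains $G$. So, given the union $W\cup G$, there are at most $2^k$ possibilities for $G$. Also, $W$ is at most $(100p)^{-|G|}$ times as probable as $W\cup G$. The expected increase of $\sum_{G\in\mathcal U}p^{|G|}$ is therefore at most $2^k100^{-k/2}=5^{-k}$.

After at most $\lceil\log_2s\rceil$ rounds we have a family $\mathcal H$ of sets of size at most $K$. Every member of $\mathcal H_0$ contains a member of $\mathcal H\cup\mathcal U$. If the couplings succeed, every member of $\mathcal H$ together with the entries of $Z$ contains a member of $\mathcal H_0$. Except with probability $20\cdot5^{-K}$,

$$\sum_{G\in\mathcal U}p^{|G|}\le0.1. \tag{8}$$

*Step 3: finding a witness in $Z'$.* Fix an outcome for which (7), (8) and the couplings hold. For large $K_0$, the other outcomes have probability at most $e^{-K/2}$.

Any $B,\Gamma$ allowed in Lemma 5 are also allowed in Lemma 4. Take the resulting $Y$ and $\mathcal E$. By (7) and (8), with probability at least $0.6$ the event $\mathcal E$ holds, $Y$ is not exceptional, and $Y$ contains no member of $\mathcal U$. Then $Y$ contains a member of $\mathcal H$; select one.

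Conditionally on this event, the selected member avoids $B$ and $\Gamma$. It contains a given nonempty $G$ with probability at most $2(p/2)^{|G|}\le p^{|G|}$. So Lemma 5 applies. Since $m'/(4v)=4J^2Kp$, the sample $Z'$ contains a member of $\mathcal H$ except with probability $2e^{-K^3}$. In that case $(Z,Z')$ is rich, which proves (6).

*Step 4: from $e^{-K/2}$ to $e^{-K^3/4}$.* Put $M=4Km+4m'$. Let $\mu$ be $D^M$ conditioned on the event that a fraction below $e^{-s}/4$ of the subsamples have a repair. Let this event have probability $e^{-\lambda}$.

Take $j$ and $R$ from Lemma 1, and let $Z,Z'$ be the blocks following position $j$. By exchangeability, a random hybrid has a repair with $\mu$-probability below $e^{-s}/4$. Hence $\mu(\text{rich})<1/4$, and one of the following events has probability at least $3/8$:

- $Z$ is not good for $R$.
- $Z$ is good for $R$, but $(Z,Z')$ is not rich.

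If $Z,Z'$ were drawn from $R$, these events would have probability at most $e^{-K/2}$ and $2e^{-K^3}$. Lemma 1 and the data processing inequality therefore give

$$\frac\lambda{4K^2}\ge\frac{3K}{16}-1\qquad\text{or}\qquad\lambda\ge\frac{3K^3}8-2.$$

In both cases $\lambda\ge K^3/4$ for large $K_0$. ∎

## 5. Instantiations

### 5.1 Instance-Averaging Functions

Estimating a classification accuracy takes $O(L/\varepsilon^2)$ examples with a fixed sample. For $\varepsilon\le1/8$, Wald's lower bound for distinguishing the accuracies $1/2\pm2\varepsilon$ shows that every sequential estimator has cost $\Omega(L/\varepsilon^2)$. Here the worst-case saving is only a constant factor.

### 5.2 Arbitrary Estimable Utility Functions

Suppose that each $f(h,\cdot)$ has a sequential $(\varepsilon,\delta/|H|)$-estimator of cost $T$. Apply Theorem 2 to all hypotheses on one sample and return the $n$ with the largest estimates. By a union bound, this solves the $n$-best problem with accuracy $6\varepsilon$ and error probability $\delta$ from a fixed sample of size
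$$O\big(T\log^{1/3}(|H|/\delta)\log^4T\big).$$

### 5.3 Negative Results

Both lower bounds hold even if the fixed-sample algorithm may err with probability $\sqrt\delta$. The utilities are continuous in $D$, so they have vanishing confidence bounds. After a shift to nonnegative values, they belong to the class studied by Scheffer and Wrobel.

**Theorem 3.** *For every $\delta$ and $0<\varepsilon<1$, there is a best-of-two problem with utilities in $[0,1]$ that a sequential algorithm of some cost $T$ solves with error probability $\delta$, while every fixed-sample algorithm with accuracy $\varepsilon$ and error probability $\sqrt\delta$ needs $cT\sqrt L$ examples.*

*Proof.* Let $X=[N]\times[N']$ with $N\ge CL$ and $N'$ sufficiently large. Let $\chi_1$ be the probability that two examples are equal. Let $\chi_2$ be the probability that they share only their first coordinate. Put $k=\lceil C\sqrt N\rceil$ and $f(h_i,D)=\min(1,2k^2\chi_i/\delta)$.

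Draw batches of $k$ examples until one contains two examples with the same first coordinate. Return $h_1$ if these are equal, and $h_2$ otherwise. The expected number of batches is at most two, so the cost is $O(\sqrt N)$. Each hypothesis of utility below 1 is returned with probability at most $\delta/2$.

Under the uniform distribution on $X$, only $h_2$ is acceptable. Under the uniform distribution on the graph of a function $[N]\to[N']$, only $h_1$ is. Choose the function at random. Given that no first coordinate repeats, the samples have the same law in both cases. This event has probability at least $e^{-M^2/N}$ for $M\le N/2$. Hence $M\ge c\sqrt{NL}$. ∎

**Theorem 4.** *For every $\delta$ and $\kappa\ge1$, there are a utility $f$, an accuracy $\varepsilon$, and a sequential $(\varepsilon,\delta)$-estimator of cost $T=O_\kappa(L^6)$ such that every fixed-sample $(\kappa\varepsilon,\sqrt\delta)$-estimator needs at least*

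*(a) $cTL^{1/3}$ examples, if $\kappa\ge3$;*

*(b) $cTL^{1/2}$ examples, if $\kappa<3$.*

*Proof.* The examples will be shares of a secret bit. Their consistency can be checked long before the bit is revealed.

*Instances.* The *parties* are the elements of $[N_1]\times[N_2]\times[N_3]$. Three distinct parties with the same first coordinate form a *qualified set*. In case (b), so do two distinct parties with the same first two coordinates.

Consider the vectors $z$ over $\mathbb F_2$ indexed by the pairs $(e,u)$ with $e$ qualified and $u\in e$. Let $\mathcal C$ be the subspace in which $\sigma(z)=\sum_{u\in e}z(e,u)$ does not depend on $e$. An instance consists of a party $u$ and a vector $z_{e,u}\in\mathcal C$ for each qualified $e\ni u$. Two instances $(u,z)$ and $(u',z')$ *agree* if
$$z_{e,u}(e',u')=z'_{e',u'}(e,u)\quad\text{for all }e\ni u,\ e'\ni u'.$$

A *quorum* has one instance for each party of a qualified set $e$. Its *value* is $\sum_{u\in e}\sigma(z_{e,u})$. If every member of one quorum agrees with every member of another, then their values are equal: both are $\sum_{u\in e}\sum_{u'\in e'}z_{e,u}(e',u')$.

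*Regular distributions.* Let $m$ be an even integer of size about $C\sqrt{N_1}$. Let $\gamma(D)$ be the probability that, among $m$ examples, some party repeats or the first two examples disagree. Put $\gamma_0=10^{-3}$, and call $D$ *regular* if $\gamma(D)\le4\gamma_0$.

We claim that if $D$ is regular and $D(X')\ge1/2$, then $CN_1^{2/3}$ examples contain a quorum inside $X'$ with probability at least $0.9$.

Put $\theta=1/(100N_1)$. The parties of probability above $\theta$ have total probability below $1/4$. Otherwise, with probability at least $0.9$, the first $m/2$ examples would include $m/16$ such parties. These either repeat or are missed by the other examples with probability at most $e^{-m^2\theta/32}\le0.1$, which contradicts regularity.

Within each first coordinate, group the remaining parties into bins whose mass in $X'$ lies in $[\theta,2\theta)$, and group the bins in threes. The leftover mass is at most $5\theta N_1=0.05$, so we obtain at least $3N_1$ disjoint triples of bins. A Poisson sample of mean $k/2\le1/\theta$ hits the bins independently, each with probability at least $k\theta/4$. It completes no triple with probability at most $\exp(-3N_1(k\theta/4)^3)$. The claim follows.

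*The utility.* Call an instance *sound* if it disagrees with a random example with probability at most $0.04$, and *very sound* if this probability is at most $0.02$. For regular $D$, the very sound instances have mass at least $0.8$ and thus contain a quorum.

Given two quorums of sound instances, the instances that agree with all their members have mass at least $0.76$ and contain a third quorum. So all sound quorums have the same value $b(D)$. This value is locally constant on the regular distributions, because very sound instances remain sound under small changes of $D$.

Let $r(\gamma)=\min(1,\max(0,2-\gamma/\gamma_0))$. Put
$$f(D)=(-1)^{b(D)}\,r(\gamma(D))\,\alpha(D)$$
for regular $D$, and $f(D)=0$ otherwise. The remaining definitions depend on the case.

- In case (a), $\alpha=1$ and $k=\lceil CN_1^{2/3}\rceil$.
- In case (b), $k=\lceil C\sqrt{N_1N_2}\rceil$. Let $\chi$ be the probability that two examples have the same party, and put $\chi_0=\delta/(4k^2)$. Let $\alpha=3$ for $\chi\le\chi_0$ and $\alpha=1$ for $\chi\ge2\chi_0$, with linear interpolation in between.

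*The sequential estimator.* Fix $\eta\le1/3$. Round $j=1,2,\dots$ proceeds as follows.

1. Compute an estimate $\hat\gamma$ of $\gamma$ to accuracy $\eta\gamma_0$. If $\hat\gamma\ge2\gamma_0$, output 0.
2. Draw $k$ candidates. In case (b), output 0 if two of them have the same party.
3. On fresh examples, estimate each candidate's probability of disagreement to accuracy $0.01$. Accept those with estimate at most $0.03$.
4. If the accepted candidates contain a quorum of value $b$, output $(-1)^br(\hat\gamma)$ in case (a), and twice this in case (b).

With $O(\sqrt{N_1}(L+j)/\eta^2+k)$ examples, all estimates of round $j$ are accurate except with probability $\delta2^{-j-1}$. Each round halts with probability at least $1/2$. For irregular $D$ this happens in step 1. For regular $D$ it follows from the claim in case (a), and from a birthday collision among the very sound candidates in case (b).

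Suppose that all estimates are accurate. In case (a) the error is at most $\eta$. In case (b), step 1 errs by at most $3\eta\le1$, and step 4 by at most $1+2\eta$. Step 2 errs by at most 1 if $\chi\ge2\chi_0$. Otherwise it produces an output with probability at most $2k^2\chi_0=\delta/2$.

We thus have an $(\varepsilon,\delta)$-estimator, with $\varepsilon=\eta$ in case (a) and $\varepsilon=1+2\eta$ in case (b). Choose $\eta$ so that $\kappa\varepsilon<1$ or $\kappa\varepsilon<3$, respectively. Choose

- in case (a): $N_2=1$ and $N_1=\lceil C(L/\eta^2)^6\rceil$;
- in case (b): $N_2=\lceil(L/\eta^2)^2\rceil$ and $N_1=\lceil C(N_2L)^3\rceil$.

The cost is then $T=O(k)=O_\kappa(L^6)$.

*The lower bound.* Draw $\Theta$ uniformly from the symmetric matrices whose rows lie in $\mathcal C$. Under $D_\Theta$, a uniformly random party $u$ receives the rows $(e,u)$ of $\Theta$. All these instances agree. For large $N_3$, we therefore have $f(D_\Theta)=\pm1$ in case (a) and $f(D_\Theta)=\pm3$ in case (b). An estimator of accuracy $\kappa\varepsilon$ must find the sign.

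Suppose that the sampled parties contain no qualified set. Choose an unsampled party $u_e$ in each qualified $e$, and let $z$ be the indicator vector of the pairs $(e,u_e)$. Then $z\in\mathcal C$ and $\sigma(z)=1$. The map $\Theta\mapsto\Theta+zz^{\mathsf T}$ preserves the law of $\Theta$ and all sampled rows, but flips the sign. On this event the estimator errs with probability at least $1/2$.

Take $M=\lfloor ckL^{1/3}\rfloor$ in case (a) and $M=\lfloor ck\sqrt L\rfloor$ in case (b). Compare with a Poisson sample of mean $2M$, in which different first coordinates are independent. The event has probability at least $e^{-Cx}-e^{-M/4}$, where $x=M^3/N_1^2$ in case (a) and $x=M^3/N_1^2+M^2/(N_1N_2)$ in case (b). For small $c$, this is at least $\delta^{1/8}-\delta>2\sqrt\delta$. So $M$ examples do not suffice. ∎

## 6. Discussion and Related Results

The usual case for sequential sampling is that most instances are easier than the worst one. For non-instance-averaging utilities there is a second benefit: the algorithm can wait for decisive evidence, whereas a fixed sample must be large enough to contain it with probability $1-\delta$. Theorems 1–4 measure this benefit. Its exponent in $\log(1/\delta)$ is $1/2$ for selection. For estimation, it changes from $1/2$ to $1/3$ exactly when a threefold loss of accuracy is allowed. In Theorem 4 the cost $T$ is polynomial in $L$, so the cube-root bounds differ there only by powers of $\log L$.

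The upper bounds need the cost to be at most $T$ under every distribution. Lemmas 1 and 4 run the algorithm on distributions constructed in the proof, so a guarantee for a parametric family would not be enough. The utilities in the lower bounds were designed for the purpose, and we do not claim such savings for the standard subgroup measures.

Two questions remain open. We do not know whether the factor $\log^4T$ in Theorem 2 can be removed. Also, the conversion of Theorem 1 calls the sequential algorithm only $O(L)$ times, whereas Table 1 searches exponentially many edits. We do not know whether the cube-root bound can be reached with polynomially many calls.
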